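# Local Design Conditions Without Passivity: Universal Controllers for Distributed Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that run different optimization algorithms are known to find a common optimizer over undirected networks if each algorithm has an excess of passivity. For directed communication, the known result also requires a global matrix inequality. We show that, for strongly convex costs, both requirements can be removed by changing the controllers that couple the agents. An agent only has to track the minimizer of its own cost under a slowly varying linear perturbation.

For undirected topologies, one explicit integrator without tuning parameters then yields convergence from every initial state, under unknown bounded delays and asynchrony. The convergence is exponential if the tracking is exponential and the costs are smooth with polyhedral constraints. In particular, linear time-invariant first-order methods for smooth strongly convex costs can be combined freely if and only if each converges on its own.

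For directed topologies, a second controller, also independent of the network and the agents, converges exponentially under a rank condition. This condition follows from the earlier matrix inequality and can be met on every strongly connected digraph. The result assumes exponential tracking, unconstrained costs with bounded Lipschitz Hessians, and a clock common to the controllers. Its constants are not practical.

Finally, we prove that tracking only bounded inputs is not sufficient for any deterministic controller, and that no deterministic controller for all exponentially tracking agents has a recovery time independent of its history.

**Index Terms.** Distributed optimization, integral control, universal control, networked control, convex optimization.

## I. Introduction

Distributed optimization is used in energy systems, estimation and learning, where the participating devices often belong to different owners. Such devices cannot be expected to share a solver, a processing speed or a tuning procedure. One therefore needs conditions that each participant can meet alone and that guarantee convergence of every network built from them.

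Control-theoretic work began with the proportional-integral algorithm [2], later extended to balanced digraphs [3] and, through passivity, to delays [4]. These results prescribe one algorithm for all agents. Jane-Soneira, Muller, Strehle and Hohmann [1] instead split the network into agent systems and integrating controllers. They show that a local steady-state condition makes all equilibria optimal. For convergence, they require equilibrium-independent passivity and, with directed communication, a global linear matrix inequality (LMI). Passivity excludes standard methods such as the heavy-ball flow, and the LMI cannot be checked locally. A wider class of agents and discrete-time communication are left in [1] as future work. More recent approaches compensate passivity shortages through the couplings [5], relate the gains of a fixed algorithm to the network [6], or rely on a common time-scale parameter determined by global quantities [7].

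Low-gain integral control does not need passivity [8]–[10], but the admissible gain depends on the plant, which here is the whole network. Time-varying and adaptive gains remove this dependence for stable linear plants, possibly with input nonlinearities [11], [12]. A similar tradeoff appears in asynchronous optimization, where [14] obtains a linear rate with sufficiently small constant steps and a sublinear rate with uncoordinated diminishing steps. Parameter-free linear convergence is available through line searches [15], provided that all agents synchronously run the prescribed method. To our knowledge, no fixed local controller was known to give exponential convergence for unknown nonlinear agents on unknown networks.

*Contributions:* We keep the architecture of [1], assume strongly convex costs, and replace passivity by a local tracking condition.

1. For undirected topologies, a controller with input $\zeta_k$ and output $d_k$ performs as its $j$-th update
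$$d_k\leftarrow d_k+\zeta_k\sqrt{\ln(1+|\zeta_k|^{-2})/j}.$$
This gives convergence for all tracking agents under bounded delays and asynchrony. The rate is exponential for exponentially tracking agents with smooth costs and polyhedral constraints (Theorem 8). Corollary 9 is the resulting necessary and sufficient condition for linear time-invariant first-order methods.
2. For directed topologies, we eliminate the LMI, assuming exponential tracking, unconstrained costs with bounded Lipschitz Hessians, a common controller clock and a rank condition (Theorem 13). Each controller computes its component of the network-wide Newton step from its own input alone. With the minimal number of controllers, the nullspace property that [1] uses for optimality becomes necessary and sufficient for convergence (Corollary 14).
3. We prove two limits on what any deterministic controller can achieve (Propositions 15 and 16).

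Several ingredients are borrowed. The time-scale separation is that of [8], [9], and local update counters are used in [14]. Adaptive laws that enforce exponential decay appear, for high-gain stabilization, in [13]. The second controller combines finite-difference Krylov sequences [16], Wiedemann's use of scalar recurrences [17] (see [18] for consensus), and a search over increasingly cautious designs in the spirit of [19], [20].

Section II states the problem, and Section III gives the design requirements. Section IV presents agent and controller dynamics. Sections V and VI treat undirected and directed topologies. Section VII establishes the limits, and Section VIII concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the 1-norm, and $1_N$ is the vector of ones. Variables without an index are stacked, and Kronecker factors $\otimes I_n$ are suppressed. For a sequence, $\Delta u(t)=u(t+1)-u(t)$. The relative interior is denoted by $\operatorname{ri}$. The constant $C$ may change from line to line and never depends on the initial states.

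## II. Problem Formulation and Preliminaries

### A. Convex Analysis

Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper, closed and $\mu$-strongly convex. Its conjugate $f^*$ is finite and differentiable, and
$$\nabla f^*(u)=\arg\min_y\{f(y)-u^\top y\}$$
is $1/\mu$-Lipschitz. Constraints are included through the value $\infty$. We call $f$ *smooth-polyhedral* if it is the sum of a convex function with Lipschitz gradient and the indicator function of a polyhedron, which may be $\mathbb R^n$.

### B. Tracking Agents

Time is divided into ticks $t=0,1,\dots$. An agent with cost $f_i$ is any causal system with input $u_i(t)\in\mathbb R^n$ and output $y_i(t)\in\mathbb R^n$. The steady-state requirement of [1] says that
$$e_i(t)=y_i(t)-\nabla f_i^*(u_i(t))$$
vanishes in every equilibrium. We use the following dynamic version.

**Definition 1.** The agent is *tracking* if, along every trajectory, $\Delta u_i(t)\to0$ implies $e_i(t)\to0$. It is *exponentially tracking* if there are $\gamma\ge0$ and $q\in(0,1)$ such that every trajectory satisfies, for some $c<\infty$ and all $t$,
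$$|e_i(t)|\le c\,q^t+\gamma\sum_{s<t}q^{t-1-s}|\Delta u_i(s)|.\tag{1}$$

Exponential tracking implies tracking. No participant has to know $\gamma$, $q$ or $c$.

### C. Problem Formulation and Main Idea

A group of $N$ agents seeks the minimizer $\mathrm y^\star$ of $\sum_i f_i(\mathrm y)$. The following assumption holds throughout.

**Assumption 2.** Each $f_i$ is proper, closed and $\mu$-strongly convex for some $\mu>0$, and $\bigcap_i\operatorname{ri}\operatorname{dom}f_i\ne\emptyset$.

We write $f(y)=\sum_if_i(y_i)$ and $y^\star=1_N\otimes\mathrm y^\star$. As in [1], the agents are coupled by $K$ controllers through matrices $R_{\mathcal A},R_{\mathcal C}\in\mathbb R^{N\times K}$:
$$\zeta_k(t)=\sum_i(R_{\mathcal A})_{ik}\,y_i(t-\tau_{ik}(t)),\qquad u_i(t)=-\sum_k(R_{\mathcal C})_{ik}\,d_k(t-\tau'_{ik}(t)).\tag{2}$$
The delays take arbitrary values in $\{0,\dots,B\}$, where $B\ge1$ is unknown. Signal values before the initial tick are arbitrary. Controller $k$ computes $d_k(t+1)$ from $\zeta_k(t)$ and its own state.

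Unless stated otherwise, we assume the *nullspace property*
$$\ker R_{\mathcal A}^\top=\ker R_{\mathcal C}^\top=\operatorname{span}\{1_N\}.\tag{3}$$
The topology is *undirected* if $R_{\mathcal A}=R_{\mathcal C}=R$, for example the incidence matrix of a connected graph. A single agent with $u_1=0$ also counts as a network. The convergence theorems are immediate in that case, so their proofs assume $N\ge2$.

*Main idea:* A network of tracking agents responds to slow controller outputs almost like a static map. The controllers must therefore become slow enough for unknown agents without losing the exponential rate. We let a controller be too aggressive only while its moves are exponentially small in the elapsed time. Such moves cannot destroy exponential convergence.

## III. Local Design Requirements for Global Optimality and Convergence

### A. Global Optimality Conditions

For a constant controller output $d$, the steady-state agent outputs and controller inputs are
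$$\bar y(d)=\nabla f^*(-R_{\mathcal C}d),\qquad F(d)=R_{\mathcal A}^\top\bar y(d).$$
For an undirected topology, define the duality gap
$$G(d)=f^*(-Rd)+f(y^\star).$$
Then $\nabla G=-F$, which is $\ell$-Lipschitz with $\ell=\|R\|^2/\mu$. The following error bounds, of a standard type, are proved in the Appendix.

**Proposition 3.** For an undirected topology, $\frac\mu2|\bar y(d)-y^\star|^2\le G(d)$. There is $r>0$ such that $|F(d)|\le r$ implies $G(d)\le C|F(d)|$. If all costs are smooth-polyhedral, $r$ can be chosen so that it also implies $G(d)\le C|F(d)|^2$.

### B. Local Design Requirement for the Agents

Definition 1 is our only requirement on the agent dynamics. It passes from the individual agents to the delayed network. Let
$$w(t)=|y(t)-\bar y(d(t))|+|\zeta(t)-F(d(t))|.$$

**Proposition 4.** If all agents are tracking and $\Delta d(t)\to0$, then $w(t)\to0$. If all agents are exponentially tracking, there are $q\in(0,1)$ and $\Gamma$, independent of the initial states, such that every trajectory satisfies
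$$w(t)\le\rho(t),\qquad \rho(t+1)=q\rho(t)+\Gamma|\Delta d(t)|,\tag{4}$$
for some $\rho(0)<\infty$.

*Proof:* By (2) and the Lipschitz continuity of $\nabla f_i^*$, we have for $s\ge B$, $t\ge2B$ and $t-B\le t'\le t$
$$|\Delta u_i(s)|\le C\sum_{r=s-B}^{s}|\Delta d(r)|,\qquad |y_i(t')-\bar y_i(d(t))|\le|e_i(t')|+C\sum_{r=t-2B}^{t-1}|\Delta d(r)|.$$
This proves the first claim. For the second, take the largest $q$ and $\gamma$ of all agents and insert (1). Shifting a time index by at most $2B$ costs a factor of at most $q^{-2B}$. Hence
$$w(t)\le\rho(0)q^t+\Gamma\sum_{r<t}q^{t-1-r}|\Delta d(r)|,$$
where $\rho(0)$ absorbs the constants $c$ and the first $2B$ ticks. ∎

### C. Communication Topology

For directed topologies, we use the rank condition
$$\operatorname{rank}(R_{\mathcal C}R_{\mathcal A}^\top)=N-1.\tag{5}$$
Under (3), it says that $R_{\mathcal C}$ is injective on $\operatorname{im}R_{\mathcal A}^\top$. It involves neither costs nor dynamics, and it is automatic in the main cases of interest.

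**Proposition 5.** Under (3), condition (5) holds in each of the following cases:

1. $K=N-1$.
2. $R_{\mathcal A}=R_{\mathcal C}$.
3. The LMI of [1, Sec. VI] holds, that is, for some diagonal matrices $D_1,D_2$,
$$\begin{bmatrix}2D_1&R_{\mathcal C}-R_{\mathcal A}\\(R_{\mathcal C}-R_{\mathcal A})^\top&2R_{\mathcal C}^\top D_2R_{\mathcal C}\end{bmatrix}\succeq0 .$$

Moreover, consider a strongly connected digraph with in- and out-degree matrices $D_{\rm in},D_{\rm out}$ and adjacency matrix $\mathsf E$, where $\mathsf E_{ij}=1$ if $j$ sends to $i$. Then (3) and (5) hold for
$$R_{\mathcal A}^\top=D_{\rm in}-\mathsf E,\qquad R_{\mathcal C}=D_{\rm out}-\mathsf E.\tag{6}$$

*Proof:* In case 1, $R_{\mathcal C}$ is injective. In cases 2 and 3, it suffices to show $\ker R_{\mathcal C}\subseteq\ker R_{\mathcal A}=(\operatorname{im}R_{\mathcal A}^\top)^\perp$, which is trivial in case 2. In case 3, let $R_{\mathcal C}d=0$. The quadratic form vanishes at $(0,d)$, so the semidefinite matrix annihilates this vector. Its first block row gives $R_{\mathcal A}d=0$.

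For (6), we have $R_{\mathcal A}^\top1_N=R_{\mathcal C}^\top1_N=0$. By the Perron–Frobenius theorem, each of $\ker R_{\mathcal A}$ and $\ker R_{\mathcal C}$ is spanned by a positive vector, which gives (3). Two positive vectors are not orthogonal, so $\ker R_{\mathcal C}\cap\operatorname{im}R_{\mathcal A}^\top=\{0\}$. ∎

In (6), node $i$ hosts controller $i$, knows its own degrees, and broadcasts $y_i$ and $d_i$ along its outgoing edges. For general structures, (3) alone is not sufficient.

**Example 1.** Let $n=1$, $f_i(\mathrm y)=(\mathrm y-a_i)^2/2$, $y_i=u_i+a_i$, and
$$R_{\mathcal A}=\begin{bmatrix}1&1&0&0\\-1&-1&1&0\\0&0&-1&1\\0&0&0&-1\end{bmatrix},\qquad R_{\mathcal C}=\begin{bmatrix}1&0&0&0\\-1&1&0&0\\0&-1&1&1\\0&0&-1&-1\end{bmatrix}.$$
Property (3) holds. However, agents 1, 2 and controllers 1, 2 receive no signal from the rest of the network. Thus $y_1(t)$ is independent of $a_3$, whereas $\mathrm y^\star=\frac14\sum_ia_i$ is not. No choice of controllers solves all these problems.

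## IV. Agent and Controller Dynamics

### A. Agent Dynamics

Consider an agent
$$x^+=\chi(x,u),\qquad y=\psi(x,u),\tag{7}$$
that updates at least once in every $B$ consecutive ticks and otherwise holds its state. Let $\chi_u^j$ be the $j$-fold iterate of $\chi(\cdot,u)$. A continuous-time agent with a held input is included by taking its flow map over one tick as $\chi$. The next result is a version of the classical estimate for slowly varying systems.

**Proposition 6.** Let $\chi$ and $\psi$ be globally Lipschitz. Suppose that for each constant $u$ there is a fixed point $\bar x(u)$ with $\psi(\bar x(u),u)=\nabla f_i^*(u)$ and
$$|\chi_u^j(x)-\bar x(u)|\le C\vartheta^j|x-\bar x(u)|\quad\text{for all }x,j,$$
where $C$ and $\vartheta<1$ do not depend on $u$. Then (7) is exponentially tracking.

*Proof:* Choose $J$ with $C\vartheta^J\le1/2$. Then
$$|\bar x(u)-\bar x(u')|\le|\chi_u^J(\bar x(u))-\chi_{u'}^J(\bar x(u))|+\tfrac12|\bar x(u)-\bar x(u')|,$$
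so $\bar x$ is Lipschitz. Put $T=JB$ and $E(t)=|x(t)-\bar x(u(t))|$. Compare the trajectory with the one whose input is frozen at $u(t)$. For $0\le s\le T$, Lipschitz continuity gives
$$E(t+s)\le C_sE(t)+C\sum_{r=t}^{t+s-1}|\Delta u(r)|,$$
with $C_s\le C$ and $C_T=1/2$. Iterating over blocks of length $T$ and using $|e_i|\le CE$ yields (1) with $q=2^{-1/T}$. ∎

For smooth strongly convex costs, this covers both unconstrained agent systems of [1]. It also covers the projected gradient method with a step size that makes it a contraction.

For an important class, no rate has to be assumed. A *linear time-invariant first-order method* [21] has the form
$$x^+=\mathsf Ax+\mathsf B(\nabla f_i(y)-u),\qquad y=\mathsf Cx,\tag{8}$$
where $(\mathsf C,\mathsf A)$ is detectable and $\mathsf A\mathsf X=\mathsf X$, $\mathsf C\mathsf X=I_n$ for some matrix $\mathsf X$. Each method is intended for its own class $\mathcal S_i$ of all $\mu_i$-strongly convex functions with $L_i$-Lipschitz gradient. It *converges on its own* if, for $u=0$, its output tends to the minimizer for every cost in $\mathcal S_i$ and every initial state. Gradient descent and Nesterov's constant-momentum method, with their usual parameters, are examples.

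**Proposition 7.** A method (8) that converges on its own is exponentially tracking for every $f_i\in\mathcal S_i$.

*Proof:* For constant $u$, put $\bar y=\nabla f_i^*(u)$ and $\tilde x=x-\mathsf X\bar y$. Then
$$\tilde x^+=\mathsf A\tilde x+\mathsf B\phi(\mathsf C\tilde x),\qquad \phi=\nabla f_i(\bar y+\cdot)-u.$$
The map $\phi$ lies in the set $\Phi$ of gradients of functions in $\mathcal S_i$ with minimizer zero. By the Arzelà–Ascoli theorem, $\Phi$ is compact under locally uniform convergence. It is also invariant under $\phi\mapsto\phi(a\,\cdot)/a$ for $a>0$.

For every $\phi\in\Phi$, the hypothesis and detectability give $\tilde x\to0$. Hence each pair $(\phi,\tilde x)$ with $|\tilde x|=1$ reaches $|\tilde x|<1/2$ after finitely many updates, and nearby pairs do so after the same number. By compactness, at most $J$ updates are needed, with $J$ independent of the pair. By scaling, the norm of every state is halved within $J$ updates, and it grows by at most a fixed factor in between. Proposition 6 applies. ∎

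**Example 2.** The heavy-ball flow $\ddot y+\frac12\dot y+y=u$ for the cost $\mathrm y^2/2$ satisfies Proposition 6. It has relative degree two and is not passive. Couple two such agents by the controller $\dot z=\beta\zeta$, $d=z+\beta\zeta$ of [1]. Their difference has the characteristic polynomial $s^3+\frac12s^2+(1+2\beta)s+2\beta$, which is unstable for every $\beta>1/2$.

### B. Controller Dynamics for Undirected Topologies

Controller $k$ stores $d_k\in\mathbb R^n$ and a counter $j_k\ge1$. It is *active* at least once in every $B$ consecutive ticks and otherwise holds its state. When active, it performs
$$d_k^+=d_k+\frac{\varphi(\zeta_k)}{\sqrt{j_k}},\qquad j_k^+=j_k+1,\qquad\varphi(\zeta)=\zeta\sqrt{\ln(1+|\zeta|^{-2})},\tag{9}$$
with $\varphi(0)=0$. It has no access to $t$. Since $\ln(1+x^2)\le\min\{x^2,x\}$ for $x\ge0$,
$$|\varphi(\zeta)|^2\le\min\{1,|\zeta|\}.\tag{10}$$
Furthermore, $\zeta^\top\varphi(\zeta)=g(|\zeta|^2)$ with the increasing function $g(x)=x\sqrt{\ln(1+1/x)}$.

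If $\zeta_k$ stalls, the effective gain of (9) tends to zero. If $|\zeta_k|$ behaves like $e^{-\lambda j_k}$, the gain tends to $\sqrt{2\lambda}$.

### C. Controller Dynamics for Directed Topologies

Here the controllers read a common tick counter and follow a fixed schedule. Starting from $\Theta_1=p_1=1$, define for the *levels* $m=1,2,\dots$
$$\varepsilon_m=\frac{e^{-m^2}}{\Theta_m},\qquad h_m=1+\lceil2m\ln(1/\varepsilon_m)\rceil,\qquad T_m=(2m+1)h_m,$$
$$p_m=2^mT_mp_{m-1}\ \ (m\ge2),\qquad r_m=\frac{\varepsilon_m}{4p_m},\qquad\Theta_{m+1}=\frac{m^2\Theta_m}{r_m}.\tag{11}$$
Time is partitioned into consecutive *slots* $s=1,2,\dots$. The level of slot $s$ is the largest $m$ such that $p_m$ divides $s$. The slot lasts $T_m$ ticks and has the *radius*
$$c=c_m(s)=\Theta_me^{-r_ms}.$$
Note that $\Theta_m$ increases to infinity and $r_{m+1}\le r_m/2$. In particular, $c_m(s)$ increases with $m$.

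Let $[\,\cdot\,]_c$ be the projection onto the ball of radius $c$ about the origin of $\mathbb R^n$. Controller $k$ stores a base point $z_k$. In a slot of level $m$, it executes the following steps.

1. Output $z_k$ for $h_m$ ticks. At the last tick, set $\hat v_{k,0}=\zeta_k$.
2. For $j=1,\dots,2m-1$, output $z_k+[\varepsilon_m\hat v_{k,j-1}]_c$ for $h_m$ ticks. At the last tick, set $\hat v_{k,j}=(\zeta_k-\hat v_{k,0})/\varepsilon_m$.
3. Compute $\hat v_{k,-1}$ by applying rule (12) below to each of the $n$ coordinates. Set $z_k\leftarrow z_k-[\varepsilon_m\hat v_{k,-1}]_c$, and output $z_k$ for $h_m$ ticks.

The rule extrapolates scalars $\hat v_0,\dots,\hat v_{2m-1}$ one step backward by a linear program:
$$b\in\arg\min_{b\in\mathbb R^m,\ |b|_1\le m}\ \max_{0\le l<m}\Big|\hat v_l-\sum_{j=1}^mb_j\hat v_{l+j}\Big|,\qquad\hat v_{-1}=\sum_{j=1}^mb_j\hat v_{j-1}.\tag{12}$$
Any minimizer may be used. No part of this controller depends on the network, the agents or the costs.

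## V. Convergence Analysis with Undirected Communication Topologies

**Theorem 8.** Consider an undirected topology with property (3), the delayed interconnection (2), and the controllers (9). Let all initial states, including the counters, be arbitrary.

1. If all agents are tracking, then $y(t)\to y^\star$.
2. If all agents are exponentially tracking and all costs are smooth-polyhedral, then $|y(t)-y^\star|=O(e^{-\lambda t})$ for some $\lambda>0$ independent of the initial states. In this case, $d(t)$ converges as well.

*Proof:* All estimates are for sufficiently large $t$, where the threshold may depend on the initial states. Write $G(t)=G(d(t))$.

*Step 1: Basic estimates.* The counters satisfy $t/B\le j_k(t)\le2t$. By (10),
$$|\Delta d(t)|\le\sqrt{KB/t},$$
so $w(t)\to0$ by Proposition 4. Let $P(t)=\zeta(t)^\top\Delta d(t)\ge0$. Since $\nabla G=-F$ is $\ell$-Lipschitz,
$$G(t+1)\le G(t)-P(t)+w(t)|\Delta d(t)|+\tfrac\ell2|\Delta d(t)|^2.\tag{13}$$

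Let $I_t=\{t,\dots,t+B-1\}$, and let $Z(t)$ be the largest value of $|\zeta_k(s)|^2$ over all $s\in I_t$ and all $k$ active at $s$. Every controller is active somewhere in $I_t$, and $j_k(s)\le4t$ there. Therefore
$$\sum_{s\in I_t}P(s)\ge\frac{g(Z(t))}{2\sqrt t},\qquad \max_k|F_k(d(t))|\le\sqrt{Z(t)}+\sum_{s\in I_t}\big(w(s)+\ell|\Delta d(s)|\big).\tag{14}$$

*Step 2: Convergence.* Fix $\epsilon>0$. By Proposition 3, there is $\delta>0$ such that $G(t)\ge\epsilon$ implies $|F(d(t))|\ge\delta$. By (14), it then implies $Z(t)\ge\delta^2/(2K)$. The last two terms of (13) are $o(t^{-1/2})$. Hence, for some $c_\epsilon>0$,
$$G(t)\ge\epsilon\quad\Longrightarrow\quad G(t+B)\le G(t)-c_\epsilon/\sqrt t .$$
In all cases, $G(t+B)\le G(t)+o(1)$. Along each residue class modulo $B$, the gap thus eventually falls below $\epsilon$ and then stays below $2\epsilon$. So $G(t)\to0$. Proposition 3 and $w(t)\to0$ prove part 1.

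*Step 3: Excessive gains are harmless.* Assume the hypotheses of part 2 and put $W=G+\rho^2$, with $\rho$ from (4). By Steps 1 and 2, $W(t)\to0$ and $F(d(t))\to0$. Convexity of the square and Young's inequality give
$$\rho(t+1)^2\le q\rho^2+\frac{\Gamma^2}{1-q}|\Delta d|^2,\qquad \rho|\Delta d|\le\frac{1-q}2\rho^2+\frac{|\Delta d|^2}{2(1-q)}.$$
With $A=1+\frac\ell2+\frac{2\Gamma^2+1}{2(1-q)}$, inequality (13) becomes
$$W(t+1)\le W(t)-P-\tfrac{1-q}2\rho^2-|\Delta d|^2+A|\Delta d|^2.\tag{15}$$

Write $\Delta d_k=\beta_k\zeta_k$, with $\beta_k=0$ if $\Delta d_k=0$, and put $a=1/(8A^2B)$. There are two cases.

- If $\beta_k\le1/(2A)$, then $A|\Delta d_k|^2\le\frac12\zeta_k^\top\Delta d_k$.
- If $\beta_k>1/(2A)$, then (9) and $j_k\ge t/B$ give $\ln(1+|\zeta_k|^{-2})>2at$. By (10), $|\Delta d_k|^2\le|\zeta_k|\le2e^{-at}$.

Let $S(t)=\sum_{s\in I_t}(\rho(s)^2+|\Delta d(s)|^2)$. Summing (15) over $I_t$ yields
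$$W(t+B)\le W(t)-\frac{g(Z(t))}{4\sqrt t}-\frac{1-q}2S(t)+2AKB\,e^{-at}.$$
By Proposition 3 and (14), $W(t)\le C_1\max\{Z(t),S(t)\}$ with $C_1\ge1$ independent of the initial states. Also $g(W/C_1)\ge g(W)/C_1$. Setting $\Omega=\ln(1/W)$ and $\kappa=(1-q)/(4C_1)$, we obtain
$$W(t+B)\le\Big(1-\kappa\min\big\{1,\sqrt{\Omega(t)/t}\big\}\Big)W(t)+2AKB\,e^{-at}.\tag{16}$$

*Step 4: The rate.* If $\Omega(t)>at/2$, including the case $W(t)=0$, then (16) gives $W(t+B)\le2e^{-at/2}$. Hence
$$\sqrt{\Omega(t+B)}\ge\tfrac12\sqrt{a(t+B)} .$$
Otherwise $1\le\Omega(t)\le at/2$. The last term of (16) is then at most $2AKBe^{-at/2}W(t)\le\frac\kappa2\sqrt{\Omega(t)/t}\,W(t)$. Thus $\Omega(t+B)\ge\Omega(t)+\frac\kappa2\sqrt{\Omega(t)/t}$, which implies
$$\sqrt{\Omega(t+B)}\ge\sqrt{\Omega(t)}+\frac{\kappa}{8\sqrt t}.$$

Let $b=\min\{\sqrt a/2,\kappa/(4B)\}$. Since $\sqrt{t+B}-\sqrt t\le B/(2\sqrt t)$, induction gives $\sqrt{\Omega(t)}\ge b(\sqrt t-\sqrt{t_0})$ for $t\in t_0+B\mathbb N$ and every large $t_0$. Therefore $\liminf\Omega(t)/t\ge b^2$.

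Finally, $|y-y^\star|\le\rho+\sqrt{2G/\mu}$, so every $\lambda<b^2/2$ is admissible. The inputs $\zeta_k$ also decay exponentially, and $|\Delta d_k|\le|\zeta_k|^{1/2}$ is summable. ∎

**Corollary 9.** For any collection of methods (8), the following statements are equivalent.

1. Each method converges on its own.
2. With the controllers (9), every undirected network satisfying (3) that is composed of these methods, with costs from their respective classes, converges to the global optimizer from every initial state.

If they hold, the convergence is exponential under all bounded delays and bounded asynchrony.

*Proof:* Proposition 7 and Theorem 8 show that statement 1 implies statement 2 and the rate. The converse follows from the networks with one agent. ∎

**Remark 10.** Since the initial states are arbitrary, Theorem 8 applies after any finite number of arrivals, departures or cost changes, provided that the final network satisfies its assumptions. Each link carries one vector per direction, as in [1]. The theorem asserts convergence, not Lyapunov stability. We also do not claim that every passive agent is tracking, and the merely convex costs of [1, Sec. V] are not covered.

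## VI. Convergence Analysis with Directed Communication Topologies

In this section, (3) and (5) hold and all agents are exponentially tracking. The costs are finite and twice differentiable, with
$$\mu I\preceq\nabla^2f_i\preceq LI,\qquad\nabla^2f_i\text{ globally Lipschitz}.\tag{17}$$
The map $F$ need no longer be a gradient. Its Jacobian
$$M(d)=-R_{\mathcal A}^\top H^{-1}R_{\mathcal C},\qquad H=\nabla^2f(\bar y(d)),$$
can have eigenvalues in both half-planes, so slowing down an integrator is not enough. The controllers of Section IV-C approximate a damped Newton step instead.

We first collect some properties of $F$. By (17), $M$ is bounded and globally Lipschitz. Both $F$ and $M(d)$ map into $\mathcal V=\operatorname{im}R_{\mathcal A}^\top$, which has dimension $\nu=n(N-1)$. By (3), every $p$ with $\sum_ip_i=0$ can be written as $p=R_{\mathcal A}v'$ with $|v'|\le C|p|$. For $p=R_{\mathcal C}v$ with $v\in\mathcal V$, this gives
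$$|p|^2/L\le p^\top H^{-1}p=-v'^\top Mv\le C|p|\,|Mv|.$$
By (5), $|v|\le C|p|$. So $M(d)$ is invertible on $\mathcal V$, with an inverse that is bounded uniformly in $d$. The Cayley–Hamilton theorem then yields
$$I=\sum_{j=1}^\nu a_j(d)M(d)^j\quad\text{on }\mathcal V,\tag{18}$$
with uniformly bounded coefficients.

Next, take $p=\nabla f(\bar y(d))-\nabla f(y^\star)$, whose blocks also sum to zero. Then
$$\mu|\bar y-y^\star|^2\le p^\top(\bar y-y^\star)=v'^\top F(d)\le CL|\bar y-y^\star|\,|F(d)|,$$
and hence
$$|\bar y(d)-y^\star|\le C|F(d)|.\tag{19}$$

Fix $\Lambda\ge2$ that bounds $\Gamma$, the Lipschitz constant of $M$, and, for all $d$, the quantities $\|M\|$, $\|(M|_{\mathcal V})^{-1}\|$ and $|a|_1$.

By (18), every coordinate of the sequence $M^jF$ satisfies a linear recurrence, and its term $j=-1$ is a coordinate of the Newton step. Different controllers may fit different recurrences to their data. The next result shows that this does not matter.

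**Proposition 11.** Let a real sequence satisfy $v_l=\sum_{j=1}^ma_jv_{l+j}$ for all $l\ge-1$, with $|a|_1\le m$. If $|\hat v_j-v_j|\le\delta$ for $0\le j<2m$, then (12) gives $|\hat v_{-1}-v_{-1}|\le5m^2\delta$.

*Proof:* The choice $b=a$ shows that the optimal value in (12) is at most $2m\delta$. For a minimizer $b$, the residuals $\eta_l=v_l-\sum_jb_jv_{l+j}$ therefore satisfy $|\eta_l|\le4m\delta$ for $0\le l<m$. They obey the same recurrence as $v$, so
$$|\eta_{-1}|=\Big|\sum_{j=1}^ma_j\eta_{j-1}\Big|\le4m^2\delta.$$
Finally, $|\hat v_{-1}-v_{-1}|\le|\eta_{-1}|+m\delta$. ∎

We measure progress by $U(t)=|F(d(t))|+\rho(t)$, with $\rho$ from (4).

**Proposition 12.** Consider a slot of level $m$ and radius $c\le\Theta_m$. Let $U$ and $U^+$ be the values of $U(t)$ at its first tick and at the first tick of the next slot.

1. Both $U^+$ and all values of $U(t)$ in the slot are at most $U+C_0mc$, where $C_0=5\Lambda\sqrt K$.
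2. There is $m_0$ such that, if $m\ge m_0$ and $U\le c$, then $U(t)\le2U$ in the slot and $U^+\le(1-\varepsilon_m/2)U$.

*Proof:* Let $z$ be the initial base point. The output $d$ changes at most $2m$ times. As long as it stays within a distance $\varrho$ of $z$, each change is at most $2\varrho$, and (4) gives
$$U(t)\le U+(4m+1)\Lambda\varrho.\tag{20}$$
The projections ensure this with $\varrho=\sqrt Kc$, which proves part 1.

For part 2, put $\varepsilon=\varepsilon_m$, $Q=2\Lambda^{2m}$ and $\theta=\Lambda Q^3e^{-m^2}$. By (11), both $\varepsilon$ and $\varepsilon U$ are at most $e^{-m^2}$. Choose $m_0\ge\max\{\nu,\Lambda\}$ such that all $m\ge m_0$ satisfy
$$q\le e^{-1/m},\qquad(4m+1)\Lambda Qe^{-m^2}\le1,\qquad\big(5\Lambda m^2\sqrt{nK}+2\big)\theta\le\tfrac12 .\tag{21}$$

Suppose that all stacked vectors $\hat v_j$ computed so far have norm at most $QU$. Then $\varepsilon QU\le U\le c$, so no projection is active. Moreover, (20) with $\varrho=\varepsilon QU$ gives $U(t)\le2U$. Since $q^{h_m-1}\le\varepsilon^2$, we have $\rho\le2\varepsilon^2U$ at the end of each holding period.

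We now verify this supposition by induction. Let $M=M(z)$ and $v_j=M^jF(z)$ for $j\ge-1$, with the inverse taken on $\mathcal V$. Put $E_j=|\hat v_j-v_j|$. Then $E_0\le2\varepsilon^2U$. For $j\ge1$, Taylor's theorem gives
$$E_j\le\Lambda E_{j-1}+\tfrac\Lambda2\varepsilon Q^2U^2+4\varepsilon U\le\Lambda E_{j-1}+\Lambda Q^2e^{-m^2}U .$$
Consequently, for $0\le j<2m$,
$$E_j\le\Lambda^{j+2}Q^2e^{-m^2}U\le\theta U,\qquad |\hat v_j|\le(\Lambda^j+1)U\le QU,$$
which continues the induction. By (18), Proposition 11 applies to every coordinate and gives $E_{-1}\le5m^2\sqrt{nK}\,\theta U$. In particular, $|\hat v_{-1}|\le(\Lambda+1)U\le QU$ as well.

The new base point is thus $z^+=z-\varepsilon\hat v_{-1}$. Using $Mv_{-1}=F(z)$, we obtain
$$U^+\le(1-\varepsilon)|F(z)|+\Lambda\varepsilon E_{-1}+\tfrac\Lambda2\varepsilon^2Q^2U^2+2\varepsilon^2U .$$
Each of the last two terms is at most $\varepsilon\theta U$. The third inequality in (21) now gives $U^+\le(1-\varepsilon/2)U$. ∎

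**Theorem 13.** Let the topology satisfy (3) and (5), let the costs satisfy (17), and let all agents be exponentially tracking. Interconnect them by (2) with the controllers of Section IV-C, which share a clock. Start the network at any tick of that clock and in any state. Then $|y(t)-y^\star|=O(e^{-\lambda t})$ for some $\lambda>0$, which may depend on the initial data.

*Proof:* Let $U_s$ be the value of $U(t)$ at the start of slot $s$, and let $s_0$ be the first complete slot. Fix $m\ge\max\{m_0,2\}$ so large that
$$2e^{s_0}U_{s_0}+\frac{8C_0\Theta_m}{m-1}\le\Theta_m .\tag{22}$$
We show by induction that
$$U_s\le c_m(s)\qquad\text{for all }s\ge s_0.\tag{23}$$

The case $s=s_0$ follows from (22). Assume (23) for all slots $s'$ with $s_0\le s'<s$. If $s'$ has level $l\ge m$, then $U_{s'}\le c_l(s')$, and part 2 of Proposition 12 applies. If $l<m$, we use part 1. In both cases,
$$U_{s'+1}\le\kappa_{s'}U_{s'}+C_0(m-1)c_{m-1}(s'),$$
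where $\kappa_{s'}=e^{-\varepsilon_m/2}$ if the level is exactly $m$, and $\kappa_{s'}=1$ otherwise.

Any $2p_m$ consecutive integers include two multiples of $p_m$, and at most one of them is a multiple of $p_{m+1}$. So any $2p_m$ consecutive slots include one of level $m$. The product of $J$ consecutive factors $\kappa_{s'}$ is therefore at most $2e^{-r_mJ}$. Unrolling the recursion and using $r_m\le r_{m-1}/2$ yields
$$e^{r_ms}U_s\le2e^{s_0}U_{s_0}+4C_0(m-1)\Theta_{m-1}\sum_{s'\ge1}e^{-r_{m-1}s'/2}\le2e^{s_0}U_{s_0}+\frac{8C_0(m-1)\Theta_{m-1}}{r_{m-1}} .$$
By (11) and (22), the right-hand side is at most $\Theta_m$. This proves (23).

By Proposition 12, $U(t)\le(2+C_0m)c_m(s)$ throughout slot $s$. The first $s$ slots last at most $\sum_lT_l\,s/p_l\le(T_1+1)s$ ticks. Hence $U(t)=O(e^{-\lambda t})$ with $\lambda=r_m/(T_1+1)$, and (4) and (19) complete the proof. ∎

By Proposition 5, the theorem covers every topology admitted by the LMI of [1] and, through (6), every strongly connected digraph. It is an existence result, since the constants in (11) are far too large for practical use. For the minimal number of controllers, it identifies the admissible topologies exactly.

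**Corollary 14.** Let $K=N-1$, and let all columns of $R_{\mathcal A}$ and $R_{\mathcal C}$ sum to zero. Allow the controllers a common clock. Controllers that achieve $y(t)\to y^\star$ for all costs (17) and all exponentially tracking agents exist if and only if (3) holds.

*Proof:* Sufficiency follows from Proposition 5 and Theorem 13. For necessity, use the agents $y_i=u_i+a_i$ of Example 1, coordinatewise and without delays.

If $\operatorname{rank}R_{\mathcal C}<N-1$, the required input $y^\star-a$ lies outside $\operatorname{im}R_{\mathcal C}$ for some $a$. If $\operatorname{rank}R_{\mathcal A}<N-1$, choose $a\ne0$ with $R_{\mathcal A}^\top a=0$ and $\sum_ia_i=0$. The controllers then produce the same input $u(t)$ as for $a=0$. Both problems have $y^\star=0$, but $u(t)$ and $u(t)+a$ cannot both tend to zero. ∎

## VII. Limits of the Design Requirements

Definition 1 includes unbounded inputs, and our controllers respond more slowly as they age. We show that neither feature can simply be dropped.

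In this section, a controller is any deterministic causal map from $\zeta$ to $d$. We use $n=1$, $R=(1,-1)^\top$ and no delays. Agent 2 has the cost $\mathrm y^2/2$ and the output $y_2=u_2$. Writing $y_1=u_1+\omega(t)$, we have
$$u_1=-d,\qquad y_2=d,\qquad\zeta=\omega-2d.\tag{24}$$

Call an agent *exact on bounded inputs* if it has the following properties. It is a smooth finite-dimensional system (7) that updates at every tick. It has a globally asymptotically stable equilibrium for each constant input. For every initial state and every bounded input, $e_i(t)=0$ for all large $t$.

**Proposition 15.** No controller achieves $y(t)\to y^\star$ from all initial agent states for all pairs of agents that have quadratic costs and are exact on bounded inputs.

*Proof:* Suppose that such a controller exists. Any sequence $\omega$ that is eventually equal to a constant $a$ is produced by an admissible agent with the cost $(\mathrm y-a)^2/2$, namely a shift register that initially stores the values $\omega(t)-a$. The controller must then achieve $d(t)\to a/2$. Raising $a$ repeatedly, and waiting each time until $d$ is close to $a/2$, we obtain a sequence $\omega^\dagger$ for which the resulting input $u^\dagger=-d^\dagger$ is unbounded.

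Let $b$ be a smooth function with $b(0)=1$ and support in $[-1/4,1/4]$. Give agent 1 the cost $\mathrm y^2/2$ and the dynamics
$$\sigma^+=\sigma/2,\qquad\tau^+=\sum_{j\ge0}(j+2)\,b(\tau-j-1)\,b(2^j\sigma-1)\,b(u-u^\dagger(j)),$$
$$y=u+\sum_{j\ge0}\omega^\dagger(j)\,b(\tau-j-1).$$
The sums are locally finite, so the system is smooth. Once $\tau=0$, it remains zero and $y=u$.

If $\tau$ never vanishes, exactly one index $j(t)$ contributes to $\tau^+$ at each tick. Since $\sigma$ is halved, $j(t+1)=j(t)+1$. Hence $|u(t)-u^\dagger(j(0)+t)|\le1/4$ for all $t$, which is impossible for bounded $u$. Moreover, $\tau^+=0$ near the origin. The agent is therefore exact on bounded inputs.

From $(\sigma,\tau)=(1,1)$, however, the closed loop reproduces $\omega^\dagger$. Thus $y_2=d^\dagger$ is unbounded, a contradiction. ∎

The sequence $\omega(t)$ in (24) can also be read as the changing minimizer of an agent that responds instantly. A controller has *uniform recovery time* $T$ if, for every sequence $\omega$ with values in $[-1,1]$, it achieves $|\zeta(t)|\le1/2$ whenever $\omega$ is constant on $\{t-T+1,\dots,t\}$.

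**Proposition 16.** A controller with a uniform recovery time fails to achieve convergence for some pair of exponentially tracking agents with quadratic costs.

*Proof:* Give agent 1 the cost $\mathrm y^2/2$, the state $(\omega,v)$ and the output $y=u+\omega$. At the ticks $T-1,2T-1,\dots$, it updates
$$\omega^+=[2(u-v)]_1,\qquad v^+=u.$$
This system is globally Lipschitz, and for constant $u$ it reaches $(0,u)$ in two updates. By Proposition 6, it is exponentially tracking.

Start from $(\omega,v)=(1,1/2)$. At each update, (24) and the recovery property give $|u+\omega/2|\le1/4$. If $\omega=\pm1$ and $\omega v\ge1/4$, it follows that $\omega(u-v)\le-1/2$. Hence $\omega^+=-\omega$ and $\omega^+v^+\ge1/4$. By induction, $y_1+y_2=\omega$ alternates between $1$ and $-1$ forever. ∎

## VIII. Conclusion

For strongly convex costs, heterogeneous agents can be made interoperable without passivity. It suffices that each agent tracks its own minimizer. On undirected topologies, one parameter-free integrator then handles unknown bounded delays and asynchrony, with an exponential rate for exponentially tracking agents and smooth-polyhedral costs. On directed topologies satisfying (5), the global LMI is unnecessary for exponentially tracking agents and costs satisfying (17), provided that the controllers share a clock.

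Open questions include a practical controller for the directed case, the removal of the common clock, and the exact condition on the topology when $K>N-1$.

## References

[1] P. Jane-Soneira, C. Muller, F. Strehle, and S. Hohmann, "Passivity-based local design conditions for global optimality in distributed convex optimization," arXiv:2503.09854, 2025.

[2] J. Wang and N. Elia, "Control approach to distributed optimization," in *Proc. Allerton Conf.*, 2010.

[3] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[5] Y. Su, S. Z. Khong, and L. Su, "Consensus in plug-and-play heterogeneous dynamical networks: A passivity compensation approach," arXiv:2603.14516, 2026.

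[6] W. Li, P. J. Antsaklis, and H. Lin, "Primal-dual algorithm for distributed optimization: A dissipativity-based perspective," arXiv:2602.07196, 2026.

[7] J. Heo, H. Shim, and J. G. Lee, "Toward a decentralized design framework for discrete-time distributed algorithms via their emergent dynamics," arXiv:2610.29656, 2026.

[8] C. A. Desoer and C.-A. Lin, "Tracking and disturbance rejection of MIMO nonlinear systems with PI controller," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[9] J. W. Simpson-Porco, "Analysis and synthesis of low-gain integral controllers for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[10] J.-P. Casasanta and J. W. Simpson-Porco, "A Lyapunov characterization of robust D-stability with application to decentralized integral control of LTI systems," arXiv:2603.13608, 2026.

[11] H. Logemann and S. Townley, "Low-gain control of uncertain regular linear systems," *SIAM J. Control Optim.*, vol. 35, 1997.

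[12] H. Logemann and E. P. Ryan, "Time-varying and adaptive integral control of infinite-dimensional regular linear systems with input nonlinearities," *SIAM J. Control Optim.*, vol. 38, 2000.

[13] A. Ilchmann and D. H. Owens, "Adaptive stabilization with exponential decay," *Syst. Control Lett.*, vol. 14, 1990.

[14] Y. Tian, Y. Sun, and G. Scutari, "Achieving linear convergence in distributed asynchronous multi-agent optimization," arXiv:1803.10359, 2018.

[15] I. Kuruzov, G. Scutari, and A. Gasnikov, "Achieving linear convergence with parameter-free algorithms in decentralized optimization," in *Proc. NeurIPS*, 2024.

[16] P. N. Brown and Y. Saad, "Hybrid Krylov methods for nonlinear systems of equations," *SIAM J. Sci. Stat. Comput.*, vol. 11, 1990.

[17] D. H. Wiedemann, "Solving sparse linear equations over finite fields," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[18] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," in *Proc. Amer. Control Conf.*, 2007.

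[19] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[20] L. A. Levin, "Universal sequential search problems," *Probl. Inf. Transm.*, vol. 9, 1973.

[21] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[22] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[23] O. L. Mangasarian and T.-H. Shiau, "Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems," *SIAM J. Control Optim.*, vol. 25, 1987.

## Appendix: Proof of Proposition 3

The function $y\mapsto f(y)+d^\top R^\top y$ is $\mu$-strongly convex, with minimizer $\bar y(d)$ and minimum $-f^*(-Rd)$. Evaluating it at $y^\star$, where $R^\top y^\star=0$, proves the first claim.

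Define the proper convex function
$$V(\xi)=\inf\{f(y):R^\top y=\xi\}.$$
By (3), $V(0)=f(y^\star)$. Linear maps preserve relative interiors [22, Th. 6.6], so Assumption 2 gives $0\in\operatorname{ri}\operatorname{dom}V$. Hence $V$ is finite and Lipschitz near zero within the subspace spanned by $\operatorname{dom}V$ [22, Th. 10.4].

We have $f^*(-Rd)=\sup_\xi\{-d^\top\xi-V(\xi)\}$, and the supremum is attained at $\xi=F(d)$. Suppose that this $\xi$ is small. Comparison with $2\xi$ gives $-d^\top\xi\le V(2\xi)-V(\xi)$. Therefore
$$G(d)=-d^\top\xi-V(\xi)+V(0)\le V(2\xi)-2V(\xi)+V(0).\tag{25}$$
The Lipschitz property of $V$ proves the second claim.

For the third claim, write $f$ as the sum of a convex function $s$ with $L$-Lipschitz gradient and the indicator of a polyhedron $\mathcal X$. Let $\mathcal T$ be the tangent cone of $\mathcal X$ at $y^\star$, and consider the linear program
$$\pi(\xi)=\min\{\nabla s(y^\star)^\top\eta:\ \eta\in\mathcal T,\ R^\top\eta=\xi\}.$$
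By optimality of $y^\star$, the point $\eta=0$ solves it for $\xi=0$. Its dual is thus feasible, so the program is solvable whenever it is feasible, in particular for $\xi\in\operatorname{dom}V$.

The solution set of a linear program is Lipschitz in the Hausdorff distance with respect to the right-hand side, wherever it is nonempty [23]. Hence there is a solution $\eta$ with $|\eta|\le C|\xi|$. Since $\mathcal X$ is polyhedral, $y^\star+2\eta\in\mathcal X$ for small $\xi$. Convexity and smoothness of $s$ then give
$$V(\xi)\ge V(0)+\pi(\xi),\qquad V(2\xi)\le V(0)+2\pi(\xi)+2L|\eta|^2 .$$
Inserting these bounds into (25) yields $G(d)\le2L|\eta|^2\le C|F(d)|^2$. ∎
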